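# Model Selection in Contextual Stochastic Bandits When Every Base Algorithm Is Misspecified

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box model selection for bandits assumes that some base algorithm satisfies its regret guarantee in the true environment. We remove this assumption. Suppose only that a base algorithm *would* have regret $d\sqrt t$ for some reward function at an unknown distance $\epsilon$ from the true one. With $K$ actions, and a base guarantee that covers adaptively chosen contexts, we obtain regret
$$(2+\eta)\,\epsilon T+O\big(d\sqrt{KT\log T}/\eta\big)$$
for any $\eta\in(0,1]$. Thus every such algorithm can be made robust, at a price per round that grows with neither $d$ nor $K$. The constant $2$ is optimal. For arbitrary action sets, and for episodic reinforcement learning, $\widetilde O(N)$ copies of a base with failure probability $\delta$ give the factor $2+O(d/\sqrt{\log(N/\delta)})$ in place of $2+\eta$. We prove a matching lower bound when $N/\delta\ge T^{\Omega(1)}$. For the $K$-action result, we show that the factor $\sqrt K$, a condition on the base beyond i.i.d. contexts, and exponentially many calls to the base are each necessary.

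## 1 Introduction

Most regret guarantees for contextual bandits depend on a model of the rewards, such as linearity, sparsity or smoothness. Model selection hedges among these assumptions. A meta-algorithm receives base algorithms $\mathcal B_1,\dots,\mathcal B_M$ and should do about as well as the one whose model is right.

Agarwal et al. [ALNS17] achieved this for bases that are stable under importance weighting. Pacchiano et al. [PPA+20] treated the bases as black boxes in stochastic environments, using a smoothing step that replays a random past policy. Later meta-algorithms refine their guarantees [CDP20, PDGB20, PDG23]. All these results need some base to perform well in the true environment. When every model is slightly wrong, the guarantees of the bases no longer ensure this.

**Adapted and nearly adapted algorithms.** Following [PPA+20], call a base *adapted* if its guarantee holds for the true reward function $f$. Call it *nearly adapted* if its guarantee holds for some $g$ within distance $\epsilon$ of $f$. The optimal policy for $g$ loses at most $2\epsilon$ per round, so the natural target is $2\epsilon T$ plus the regret of the base. We call the coefficient of $\epsilon T$ in a regret bound its *amplification*.

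Existing bounds come from particular algorithms or oracles. For $D$-dimensional linear bandits the amplification is of order $\sqrt D$ [LSW20]. Reductions to regression give order $\sqrt K$ with $K$ actions [FR20, FGMZ20, KHA21]. Meta-algorithms can adapt to an unknown $\epsilon$, provided the bases have already been proved robust to a known $\epsilon$ [PPA+20, FGMZ20, LY23]. EXP4 [ACFS02] has amplification $2$ for a finite model class, but pays for the size of the class, which the regret of a base does not control. Amortila et al. [ACK24] remove amplification from regression under covariate shift by designing a new estimator.

In supervised learning, black-box reductions from agnostic to realizable learning are known [BPS09, HKLM22]. The reduction of [HKLM22] runs the learner on every labeling of a sample of size $n$. For noisy rewards this would give $2^n$ candidates, too many to preserve a $\sqrt T$ rate. We show that roughly $e^{O(\epsilon^2n)}$ candidates suffice, and that they can be trained with bandit feedback at low regret.

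**Contributions.**

- **Model selection without an adapted base.** Theorem 4.2 applies to arbitrary action sets and needs no knowledge of $\epsilon$. With polylogarithmic overhead, it recovers the known rate for misspecified linear bandits from the well-specified guarantee of OFUL alone.
- **Amplification $2+\eta$.** Theorem 4.7 gives the bound in the abstract. Its main step is a planting lemma. If many copies of a base receive random subsamples of misspecified data, the whole interaction is statistically close to one in which some copy receives exactly well-specified data.
- **Lower bounds.** Section 5 shows that the amplification factors and the dependence on $K$ and $T$ cannot be improved in general, up to constants and logarithms.

## 2 Problem Statement

In round $t\le T$, where $T\ge4$, the learner sees an i.i.d. context $x_t\sim\mathcal D$ and picks an action $a_t$ from a set determined by $x_t$. It receives a reward in $[-1,1]$ with conditional mean $f(x_t,a_t)$. All reward functions take values in $[-\frac12,\frac12]$, which can be arranged by rescaling.

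The learner rounds each reward $r$ to a random sign with mean $r$. We may therefore assume that the reward is a sign $y_t$ with law
$$P_f(y\mid x,a)=\tfrac12\big(1+yf(x,a)\big).$$
This noise is $1$-subGaussian, so the usual base guarantees apply to it.

A policy $\pi$ maps contexts to action distributions. For a reward function $g$, put
$$\Delta_g(x,q)=\sup_a g(x,a)-\mathbb E_{a\sim q}\,g(x,a)\in[0,1],\qquad \Delta_g(\pi)=\mathbb E_x\Delta_g(x,\pi(x)).$$
Suprema are assumed measurable. The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_f(\pi_t)$, where $\pi_t$ is the learner's policy.

As in [FGMZ20], we measure misspecification in mean square:
$$e(x)=\sup_a|f(x,a)-g(x,a)|,\qquad \|f-g\|=\big(\mathbb E_x\,e(x)^2\big)^{1/2}.$$
This is at most the uniform distance. For every policy,
$$\Delta_f(\pi)\le\Delta_g(\pi)+2\|f-g\|.\tag{1}$$

A base algorithm maps a history of triples $(x,a,y)$ to a policy. A *query* submits a history and a context, and returns the action distribution. In the next two definitions, $d\ge1$ and $\pi_s$ is the policy of $\mathcal B$ in round $s$ when it runs alone with rewards from $P_g$.

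**Definition 2.1 (Boundedness).** $\mathcal B$ is *$(d,\delta)$-bounded for $g$* if, with i.i.d. contexts from $\mathcal D$, with probability at least $1-\delta$ we have $\sum_{s\le t}\Delta_g(\pi_s)\le d\sqrt t$ for all $t\le T$.

**Definition 2.2 (Strong boundedness).** Before each round, let an adversary either stop the run or choose the next context, by a randomized rule depending on the history. Let $\tau\le T$ be the length of the run. $\mathcal B$ is *strongly $d$-bounded for $g$* if, for every such adversary,
$$\mathbb E\sum_{s\le\tau}\Delta_g(x_s,\pi_s(x_s))\le d\sqrt{\mathbb E\tau}.$$

Guarantees are often stated as in [PPA+20]: with probability at least $1-\delta$,
$$\sum_{s\le t}\Delta_g(x_s,\pi_s(x_s))\le d\sqrt t\quad\text{for all }t\le T.\tag{2}$$
By Lemma A.1, (2) for i.i.d. contexts implies boundedness. Either (2) or an expected regret bound for adaptive contexts implies strong boundedness. A bound $ct^\alpha$ with $\alpha\ge\frac12$ is covered by taking $d=cT^{\alpha-1/2}$.

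Throughout, $g_i$ is any reward function for which the guarantee of $\mathcal B_i$ holds, and $\epsilon_i=\|f-g_i\|$. The learner knows neither $g_i$ nor $\epsilon_i$. Nothing is assumed about the behavior of any base under $f$.

## 3 The Meta-Algorithms

A nearly adapted base may fail once it has enough data to distinguish $f$ from $g$. Both meta-algorithms therefore train many copies for a limited time. They then *freeze* each copy, replacing it by the average of its past policies. Freezing is the replay step of the smoothing transformation of [PPA+20].

**Theorem 3.1 (informal version of Theorems 4.2, 4.7 and 4.8).** *With one base algorithm and unknown $\epsilon$, the following bounds are attainable.*

| Actions | Base guarantee | Amplification | Remaining regret |
|---|---|---|---|
| Arbitrary | $(d,\delta)$-bounded | $2+3d/\sqrt{\log(N/\delta)}$ | $\widetilde O(d\sqrt{NT})$ |
| $K$ | Strongly $d$-bounded | $2+\eta$ | $\widetilde O(d\sqrt{KT}/\eta)$ |
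| $K$ | $(d,1/T)$-bounded | $2+\eta$ | $\widetilde O(d\sqrt{KT}/\eta+(Kd^2)^{1/3}T^{2/3})$ |

### Arbitrary action sets

The first meta-algorithm selects among copies with a penalized index of the kind used in [CDP20].

**Algorithm 1.** *Input:* an integer $N\ge1$, coefficients $d_i$, and penalties $\mu_i>0$.

1. For each $i$ and each power of two $n\le T$, create $\lceil4N\log T\rceil$ copies of $\mathcal B_i$ with *training length* $n$. Such a copy learns during its first $n$ plays. Afterwards it plays the average of its first $n$ policies.
2. Let $m$ be the number of copies per base, $J=Mm$, and $c=\sqrt{2\log(2JT^2)}$.
3. In each round, play the copy with the largest index, and update only that copy. A copy of $\mathcal B_i$ with $s$ plays and total reward $Y$ has index $Y/s+(2d_i+c)/\sqrt s-\mu_i$, or $+\infty$ if $s=0$.

### Finitely many actions

To reach amplification $2+\eta$, Algorithm 1 may need $N$ exponential in $d^2/\eta^2$, and its regret grows with $\sqrt N$. The second meta-algorithm shares data among copies and pays only $\sqrt{\log N}$.

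Several of its ingredients are known. Training on random subsamples is a form of bagging [Bre96], and rejection sampling of bandit data appears in [LCLW11]. Keeping one copy per sampling rate appears in [LWZ23]. A bonus in EXP4 that compensates starved bases appears in [LZZZ22].

**Algorithm 2.** *Input:* $K\ge2$ and an integer $N\ge MT^2$. Put $S=\log N$.

Use epochs of nominal lengths $n=2^k\lceil4KS\rceil$ for $k=0,1,\dots$, stopping at time $T$. In an epoch of nominal length $n$, put $\gamma=\sqrt{S/(Kn)}\le1/(2K)$. Define levels $\rho_\ell=2^\ell K$ for $\ell=0,1,\dots$, ending with the first one that is at least $1/\gamma$.

At the start of the epoch, create $N$ fresh *teams* for each base. A team holds one copy of that base per level. The *experts* are these teams and all policies frozen in earlier epochs. Their weights $P_j$ start uniform. In each round, on context $x$:

1. Let $q_{j\ell}$ be the distribution proposed by copy $\ell$ of team $j$. For an action distribution $p$ with all entries at least $\gamma$, put $v(q,p)=\sum_aq(a)/p(a)$. In increasing order of $\ell$, define
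$$\lambda_{j\ell}=\min\Big\{\frac{\rho_\ell}{v(q_{j\ell},p)},\ 1-\sum_{\ell'<\ell}\lambda_{j\ell'}\Big\}.$$
Set $q_j=\sum_\ell\lambda_{j\ell}q_{j\ell}$ and $w_j=\sum_\ell\lambda_{j\ell}\rho_\ell$. For a frozen expert, $q_j$ is its distribution at $x$ and $w_j=0$.
2. Choose the lexicographically smallest such $p$ that solves
$$p(a)=\gamma+(1-K\gamma)\sum_jP_jq_j(a)\quad\text{for all }a.\tag{3}$$
Play $a\sim p$ and observe $y$.
3. Multiply $P_j$ by $e^{\gamma z_j}$ and renormalize, where $z_j=y\,q_j(a)/p(a)+\gamma w_j$.
4. Independently for each copy, append $(x,a,y)$ to its history with probability
$$u_{j\ell}=\frac{\lambda_{j\ell}\,q_{j\ell}(a)}{5\rho_\ell\,p(a)}.$$

Steps 1 and 2 define a distribution $q_{t,j}(x)$ for every possible context $x$ in round $t$. At the end of the epoch, freeze team $j$ into the policy $\bar\pi_j=\frac1n\sum_tq_{t,j}$.

Frozen policies are evaluated by repeating steps 1 and 2 from stored states. In total, the algorithm makes $N\cdot\mathrm{poly}(M,T)$ queries.

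## 4 Planted Copies and Regret Analysis

### Independent copies

**Lemma 4.1.** *Let $\mathcal B$ be $(d,\delta)$-bounded for $g$, with $\delta\le\frac14$, and let $\epsilon=\|f-g\|$. Suppose $n\le T$ and $\epsilon^2n\le\frac14\log(N/\delta)$. When $\mathcal B$ runs under $f$, with probability at least $1/(4N)$,*
$$\sum_{s\le t}\Delta_g(\pi_s)\le d\sqrt t\quad\text{for all }t\le n.\tag{4}$$

*Proof.* For each $(x,a)$,
$$\sum_y\frac{P_g(y\mid x,a)^2}{P_f(y\mid x,a)}=1+\frac{(g(x,a)-f(x,a))^2}{1-f(x,a)^2}\le1+\tfrac43e(x)^2.\tag{5}$$
Each context is independent of the past, so the likelihood ratio of $n$ rounds has second moment at most $e^{4\epsilon^2n/3}$. By Cauchy–Schwarz, every event $E$ of these rounds satisfies $\mathbb P_g(E)^2\le e^{4\epsilon^2n/3}\,\mathbb P_f(E)$. The same holds with $f$ and $g$ exchanged.

Let $E$ be the event (4). The hypothesis gives $\frac43\epsilon^2n\le\max\{\log N,\frac12\log\frac1\delta\}$. If the maximum is $\log N$, then $\mathbb P_f(E)\ge(1-\delta)^2/N\ge1/(4N)$. Otherwise $\mathbb P_f(E^c)^2\le\sqrt\delta\le\frac12$, so $\mathbb P_f(E)\ge\frac14$. ∎

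**Theorem 4.2.** *Suppose $\mathcal B_i$ is $(d_i,\delta_i)$-bounded for $g_i$, with $\delta_i\le\frac14$. Then Algorithm 1 satisfies*
$$R(T)\le\Big(2+\frac{3d_i}{\sqrt{\log(N/\delta_i)}}\Big)\epsilon_iT+\mu_iT+m\sum_{k=1}^M\frac{(d_k+c)^2}{\mu_k}+J+2.$$

If all $d_k=d$, taking $\mu_k=(d+c)\sqrt{J/T}$ leaves $\widetilde O(d\sqrt{MNT})$ after the first term. In general, $\mu_k=(d_k+c)^2\sqrt{J/T}$ leaves $\widetilde O(d_i^2\sqrt{MNT})$, simultaneously for all $i$. Here we may assume $J\le T$, since otherwise both bounds are trivial.

*Proof.* Drop the index $i$ from $d,\delta,g,\epsilon$, and put $\zeta=3d\epsilon/\sqrt{\log(N/\delta)}$. We may assume $\zeta<1$. Then there is a largest power of two $n\le T$ with $\epsilon^2n\le\frac14\log(N/\delta)$. Either $n>T/2$ or $d/\sqrt n\le\zeta$.

We may generate the $T$-step run of each copy in advance, independently across copies. By Lemma 4.1, with probability at least $1-1/T$ some copy of $\mathcal B_i$ with training length $n$ satisfies (4). Its cumulative gap under $g$ after $s$ plays is at most $d\sqrt s$ for $s\le n$, and at most $ds/\sqrt n$ for $s>n$. In all cases it is at most $2d\sqrt s+\zeta s$.

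By Azuma's inequality, with probability at least $1-1/T$ the following also holds for every copy and every $s\le T$. The sum of its first $s$ rewards is within $c\sqrt s$ of the sum of the values of its first $s$ policies.

Work on both events. Let $V^*$ be the optimal value under $f$, and put $\alpha=2\epsilon+\zeta+\mu_i$. By (1), the good copy always has index at least $V^*-\alpha$. Hence so does each copy at the moment it is selected.

Consider a copy of $\mathcal B_k$ that is played $s+1\ge2$ times in total. The index at its last selection gives
$$\sum_{r\le s}\Delta_f(\pi_r)\le\alpha s+2(d_k+c)\sqrt s-\mu_ks\le\alpha s+\frac{(d_k+c)^2}{\mu_k}.$$
Sum over the copies. Their last plays cost at most $J$, and the two failure events cost at most $2$. ∎

### Sharing data

We turn to Algorithm 2. If $T\le\lceil4KS\rceil$, then Theorems 4.7 and 4.8 follow from $R(T)\le T$, so assume otherwise. Every nominal epoch length is then below $2T$. Each epoch has at most $N^2$ experts and at most $L=2+\log_2T$ levels.

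**Lemma 4.3.** *Equation (3) has a solution. At any solution, $u_{j\ell}\le\frac15$, $w_j\le2/\gamma$, and*
$$\sum_jP_j\,v(q_j,p)\le2K,\qquad\sum_jP_jw_j\le5K.$$

*Proof.* We have $v\le1/\gamma$, and the top level is at least $1/\gamma$. Hence $\sum_\ell\lambda_{j\ell}=1$. The right side of (3) therefore maps the compact convex set of admissible $p$ continuously into itself, and Brouwer's theorem gives a solution.

The bound on $u_{j\ell}$ follows from $\lambda_{j\ell}v(q_{j\ell},p)\le\rho_\ell$. The top level is below $2/\gamma$, which bounds $w_j$. By (3), $\sum_jP_jq_j\le2p$, which gives the first sum.

For a team $j$, let $\ell$ be its highest level with positive weight. If $\ell=0$, then $w_j=K$. Otherwise level $\ell-1$ did not use all the remaining weight, so
$$v(q_j,p)\ge\lambda_{j,\ell-1}\,v(q_{j,\ell-1},p)=\rho_{\ell-1}\ge w_j/2.$$
Thus $w_j\le K+2v(q_j,p)$ for every expert, and the second sum follows. ∎

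### Planting an adapted team

Fix a base $\mathcal B_i$, and write $g=g_i$ and $\epsilon=\epsilon_i$. Call an epoch *short* if its nominal length satisfies $\epsilon^2n\le\frac32KS$.

Let $\mathbb P$ be the law of the whole $T$-round interaction. Fix an epoch, and let $j$ be one of its $N$ teams for $\mathcal B_i$. Define the *planted law* $\mathbb P^j$ by a single change. In step 4, the probabilities $u_{j\ell}$ of this team are multiplied by
$$h=\frac{P_g(y\mid x,a)}{P_f(y\mid x,a)}\in[\tfrac13,3].$$
The rewards still come from $P_f$. The learner cannot implement $\mathbb P^j$, which is used only in the analysis.

The next lemma is a soft-covering argument, in the spirit of channel synthesis [Cuf13]. It holds although the teams interact through the meta-algorithm.

**Lemma 4.4 (Planting).** *For a short epoch, the total variation distance between $\mathbb P$ and $\frac1N\sum_j\mathbb P^j$ is at most $1/\sqrt T$.*

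*Proof.* Let $\Lambda_j=d\mathbb P^j/d\mathbb P$. It is the product of the likelihood ratios of the coins of team $j$. Given the past and the current $(x,a,y)$, all coins of a round are independent, and each ratio has mean one. Hence $\mathbb E[\Lambda_j\Lambda_{j'}]=1$ for $j\ne j'$.

Under the same conditioning, the ratio for the coin of copy $\ell$ has second moment $1+\theta_\ell$, where
$$\theta_\ell=\frac{u_{j\ell}(h-1)^2}{1-u_{j\ell}}\le\tfrac54u_{j\ell}(h-1)^2\le1.$$
Therefore
$$\prod_\ell(1+\theta_\ell)=1+\sum_\ell\theta_\ell\prod_{\ell'<\ell}(1+\theta_{\ell'})\le1+\sum_\ell2^\ell\theta_\ell.$$

By (5), averaging $(h-1)^2$ over $y$ gives at most $\frac43e(x)^2$. Averaging $u_{j\ell}$ over $a\sim p$ gives $\lambda_{j\ell}/(5\rho_\ell)$. Since $\rho_\ell=2^\ell K$, the product has conditional mean at most $1+e(x)^2/(3K)$ given the past and $x$.

Averaging over $x$ and iterating over rounds yields
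$$\mathbb E\Lambda_j^2\le e^{\epsilon^2n/(3K)}\le\sqrt N.$$
Thus $\frac1N\sum_j\Lambda_j$ has mean one and variance at most $N^{-1/2}\le1/T$. Cauchy–Schwarz finishes the proof. ∎

In the next two lemmas, sums over $t$ run over the rounds played in the epoch.

**Lemma 4.5.** *Suppose $\mathcal B_i$ is strongly $d$-bounded for $g$. Put $\Gamma=\mathbb E^j\sum_t\Delta_g(q_{t,j})$ and $W=\mathbb E^j\sum_tw_{t,j}$. Then $\Gamma\le d\sqrt{5LW}$.*

*Proof.* Work under $\mathbb P^j$, and condition on the past and on $x_t=x$. The probability that copy $\ell$ is updated with $(x,a,y)$ is
$$p(a)\,P_f(y\mid x,a)\,u_{j\ell}\,h=\frac{\lambda_{j\ell}}{5\rho_\ell}\cdot q_{j\ell}(a)\,P_g(y\mid x,a).\tag{6}$$
So the copy is updated with probability $\lambda_{j\ell}/(5\rho_\ell)$. Given an update, the action follows the copy's own proposal and the reward follows $P_g$.

This last conditional law depends only on the copy's history and on $x$. It therefore remains valid if we condition only on that history, the occurrence of a further update, and its context. Hence the data of the copy form a run as in Definition 2.2. The adversary stops and chooses contexts according to the induced conditional laws.

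Let $T_\ell=\mathbb E^j\sum_t\lambda_{t,j\ell}$. The expected length of this run is $T_\ell/(5\rho_\ell)$, so
$$\mathbb E^j\sum_t\frac{\lambda_{t,j\ell}}{5\rho_\ell}\,\Delta_g(x_t,q_{t,j\ell})\le d\sqrt{\frac{T_\ell}{5\rho_\ell}}.$$
Multiply by $5\rho_\ell$ and sum over $\ell$. Since $x_t$ is independent of the past, the left side becomes $\Gamma$. The right side becomes $d\sum_\ell\sqrt{5\rho_\ell T_\ell}\le d\sqrt{5LW}$. ∎

### Regret analysis

**Lemma 4.6.** *Consider an epoch of nominal length $n$, and put $H=\sqrt{KnS}$. Under any planted law, for any fixed expert $j$ of the epoch,*
$$\mathbb E\sum_t\Delta_f(x_t,p_t)\le\mathbb E\sum_t\big(\Delta_f(q_{t,j})-\gamma w_{t,j}\big)+17H.$$

*Proof.* By Lemma 4.3, $\gamma z_k\le1+2\gamma\le\frac32$ for every expert $k$. Since $e^u\le1+u+u^2$ for $u\le\frac32$, the exponential weights potential gives, on every sample path,
$$\sum_tz_{t,j}-\sum_{t,k}P_{t,k}z_{t,k}\le\frac{2S}\gamma+\gamma\sum_{t,k}P_{t,k}z_{t,k}^2.$$

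Planting does not change the law of $(a_t,y_t)$ given the past and $x_t$. Under this conditioning, $z_k$ has mean $\sum_aq_k(a)f(x_t,a)+\gamma w_k$, and
$$\mathbb E\sum_kP_kz_k^2\le2\sum_kP_kv(q_k,p)+2\gamma^2\sum_kP_kw_k^2\le4K+20\gamma K\le9K.$$
The average bonus $\gamma\sum_kP_kw_k$ is at most $5\gamma K$. The uniform part of (3) costs at most $\gamma K$ per round. The total overhead is thus at most $2S/\gamma+15\gamma Kn=17H$. ∎

**Theorem 4.7.** *Suppose $\mathcal B_i$ is strongly $d_i$-bounded for $g_i$, and put $\kappa_i=d_i\sqrt{L/\log N}$. Then Algorithm 2 satisfies*
$$R(T)\le\big(2+17\kappa_i(1+\kappa_i)\big)\epsilon_iT+100(1+\kappa_i^2)\sqrt{KT\log N}.$$
*In particular, suppose all $d_i\le d$, and let $\eta\in(0,1]$. The smallest $N\ge MT^2$ with $\log N\ge L(34d/\eta)^2$ gives*
$$R(T)\le(2+\eta)\min_i\epsilon_i\,T+O\Big(\frac d\eta\sqrt{KT\log T}+\sqrt{KT\log M}\Big).$$

*Proof.* Drop the index $i$. We may assume $\epsilon<\frac12$, so the first epoch is short.

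**Short epochs.** Plant team $j$ in a short epoch, and let $R^j\ge0$ be the expected regret of that epoch under $\mathbb P^j$. Shortness gives $2\epsilon n\le3H$. By (1) and Lemmas 4.5 and 4.6,
$$R^j\le d\sqrt{5LW}-\gamma W+20H.$$
Since $d^2L/\gamma=\kappa^2H$, we have $d\sqrt{5LW}\le\frac12\gamma W+\frac52\kappa^2H$. Hence
$$R^j+\tfrac12\gamma W\le20(1+\kappa^2)H.\tag{7}$$

This bounds the regret of the epoch. As $R^j\ge0$, it also gives $W\le40(1+\kappa^2)Kn$. Substituting into Lemma 4.5,
$$\Gamma\le\sqrt{200}\,\kappa(1+\kappa)H.\tag{8}$$

**Later epochs.** Suppose some epoch is not short. Let $n_*$ be the length of the last short epoch. That epoch is completed, and $2\epsilon^2n_*>\frac32KS$. Plant team $j$ there. By (8), its frozen policy satisfies
$$\mathbb E^j\Delta_g(\bar\pi_j)=\frac{\Gamma}{n_*}\le\sqrt{200}\,\kappa(1+\kappa)\sqrt{\frac{KS}{n_*}}\le17\kappa(1+\kappa)\epsilon.$$
This policy is an expert in every later epoch. Consider such an epoch, with nominal length $n$ and $n'$ rounds played. By (1) and Lemma 4.6, its expected regret under $\mathbb P^j$ is at most
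$$\big(2+17\kappa(1+\kappa)\big)\epsilon n'+17\sqrt{KnS}.\tag{9}$$

**Total regret.** The bounds (7) and (9) hold for every $j$, and hence under the mixtures of Lemma 4.4. Passing from a mixture to $\mathbb P$ costs at most $1/\sqrt T$ per round, and so at most $\sqrt T$ in total. The nominal lengths double and stay below $2T$, so their square roots sum to at most $4.9\sqrt T$. Summing over epochs proves the theorem. ∎

Ordinary boundedness also gives amplification $2+\eta$, with a larger remaining term.

**Theorem 4.8.** *With $K$ actions, suppose each $\mathcal B_i$ is $(d,1/T)$-bounded for $g_i$. For every $N\ge MT^2$ there is a meta-algorithm with*
$$R(T)\le\Big(2+\frac{6d}{\sqrt{\log N}}\Big)\min_i\epsilon_i\,T+O\big((Kd^2)^{1/3}T^{2/3}+\sqrt{KT\log N}\big).$$

*Proof.* Let $T_0=\lceil(Kd^2T^2)^{1/3}\rceil$. We may assume $T_0<T$. Play uniformly for $T_0$ rounds. During these rounds, train $N$ teams per base by step 4, each with the single level $\rho_0=K$ and $\lambda=1$. For each team and each power of two $n\le T_0$, freeze the average of its policies over the first $n$ rounds. Then run one epoch of Algorithm 2 with nominal length $T$, using only these frozen experts.

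Fix $i$. Take the largest power of two $n\le T_0$ with $\epsilon^2n\le\frac32KS$, and plant a team during the first $n$ rounds. The proof of Lemma 4.4 applies unchanged.

By (6), the planted copy is updated with probability $1/(5K)$ whatever the context. It therefore sees i.i.d. contexts from $\mathcal D$ and rewards from $P_g$. Boundedness gives
$$\mathbb E^j\sum_{t\le n}\Delta_g(q_{t,j})\le5K\big(d\sqrt{n/(5K)}+1\big).$$
Gaps are at most one, so the frozen policy has expected gap at most $2d\sqrt{5K/n}$ under $g$. By the choice of $n$, this is at most $7d\sqrt{K/T_0}+6d\epsilon/\sqrt S$. Apply (1) and Lemmas 4.6 and 4.4, and add $T_0$ for the uniform rounds. ∎

## 5 Lower Bounds

The first three bounds apply to every learner, even one that knows the model class.

**Proposition 5.1.** *Let $g\equiv0$, for which every base has zero regret, and let $\epsilon\le\frac12$. With $K$ actions, the worst-case regret of any learner over $\mathcal D$ and $\|f-g\|\le\epsilon$ is at least $2(1-1/K)\epsilon T$.*

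*Proof.* Let $\mathcal D$ be uniform on $X$ contexts. In each context, give an independent random action mean $\epsilon$ and all others mean $-\epsilon$. A new context costs $2(1-1/K)\epsilon$ in expectation. Each round has a new context with probability at least $1-T/X$. Let $X\to\infty$. ∎

The other constructions place a signal of size $\epsilon$ in $g$. The base uses this signal, and $f$ erases it. This is a noisy counterpart of encoding a hypothesis in the low-order digits of its labels [HKLM22].

**Theorem 5.2.** *Let $K\ge8$ be a power of two and $B\ge1$ an integer. Let $0<\epsilon\le\beta\le\frac14$, with $\beta^2T\le BK/2$. There are a class $\mathcal G$ on $B$ equally likely contexts and a base that satisfies (2), for every $g\in\mathcal G$ and all adaptive contexts, with*
$$d=9(\beta/\epsilon)\sqrt{B\log(BK/\delta)}.$$
*Every learner has $R(T)\ge\beta T/4$ for some $f$ within distance $\epsilon$ of $\mathcal G$.*

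*Proof.* Identify the actions with binary vectors. For a vector $\theta$ of one action per context, put
$$f_\theta(x,a)=\beta\,\mathbf 1\{a=\theta_x\},\qquad g_\theta(x,a)=f_\theta(x,a)+\epsilon(-1)^{\langle\theta_x,a\rangle}.$$

The base plays uniformly on the first $n=\lceil8\epsilon^{-2}\log(BK/\delta)\rceil$ visits to each context. It then acts optimally for the maximum likelihood estimate of $\theta_x$. Two distinct candidates differ by $2\epsilon$ on at least $K/2-2\ge K/4$ actions. By Lemma A.2, all estimates are correct with probability at least $1-\delta$. The regret up to time $t$ is then at most $3\beta\min\{t,Bn\}\le d\sqrt t$.

For the lower bound, draw $\theta$ uniformly. Fix a context $x$ and the other coordinates of $\theta$. Let $\mathbb P_0$ be the law when all means at $x$ are zero, and let $\mathbb P_a$ be the law under $f_\theta$ with $\theta_x=a$. The divergence decomposition gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\beta^2T/B$.

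By Pinsker's inequality, the policy of any round selects $\theta_x$ at $x$ with average probability at most $1/K+\sqrt{\beta^2T/(2BK)}\le\frac58$. Each round thus costs at least $3\beta/8$. ∎

**Arbitrary action sets.** Take $B=1$, so that (2) coincides with boundedness, and let $K$ be the least power of two that is at least $\max\{8,T\}$. Then
$$R(T)=\Omega\big(d\epsilon T/\sqrt{\log(T/\delta)}\big).$$
This matches the amplification of Theorem 4.2 up to a constant whenever $N/\delta\ge T^{\Omega(1)}$.

**The factor $\sqrt K$.** For $A\ge1$ and $T\ge8BK$, take $\beta=\sqrt{BK/(2T)}$, $\epsilon=\beta/(8A)$ and $\delta=1/T$. Then
$$R(T)\ge A\epsilon T+\Omega\Big(\frac{d\sqrt{KT}}{A\sqrt{\log T}}\Big).$$
So at constant amplification, the term $d\sqrt{KT\log T}$ in Theorem 4.7 is optimal up to a factor $O(\log T)$.

Next we show that the exponent $2/3$ in Theorem 4.8 is necessary. The contexts are similar to those in [MZ21].

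**Theorem 5.3.** *Let $A\ge1$ and $T=G^3$, where $G$ is a sufficiently large power of two. Put $\epsilon=1/(200AG)$. There are a context distribution, a three-action class $\mathcal G$, and a base that is $(O(A\sqrt{\log T}),1/T)$-bounded for every $g\in\mathcal G$. Every learner has*
$$R(T)\ge A\epsilon T+T^{2/3}/200$$
*for some $f$ within distance $\epsilon$ of $\mathcal G$.*

*Proof.* Put $\beta=1/G$ and $Z=\lceil e^{11G}\rceil$. A context is a uniform pair $(s,\xi)$ with $s\in\{0,1\}^{\log_2G}$ and $\xi\in\{\pm1\}^Z$. Set $\xi_0=0$. For $\omega\in\{0,1\}^{\log_2G}$ and $\theta\in\{0,\dots,Z\}$, let $f_{\omega\theta}$ give the three actions the means
$$0,\qquad-\beta+2\beta\xi_\theta,\qquad-\tfrac38+\tfrac18\xi_\theta\mathbf 1\{s=\omega\}.$$
Obtain $g_{\omega\theta}$ by adding $\epsilon(-1)^{\langle\omega,s\rangle}$ to the mean of action 1.

The base plays action 1 for $O(\epsilon^{-2}\log T)$ rounds and estimates $\omega$ by $\hat\omega$. For another $O(G^2)$ rounds it plays action 3 when $s=\hat\omega$ and action 1 otherwise. It then estimates $\theta$ and acts optimally. By Lemma A.2, both estimates are correct with probability at least $1-1/T$. Each exploratory policy has gap at most $3\beta$, which gives the stated coefficient.

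It suffices to force regret $G^2/100$. The function $f_0=f_{\omega0}$ does not depend on $\omega$. Suppose the regret under $f_0$ is below $G^2/100$. In expectation, action 2 is then played at most $T/100$ times and action 3 at most $G^2/30$ times. Fix $\omega$ such that action 3 is played with $s=\omega$ at most $G/30$ times in expectation.

Let $E$ be the event that there are at most $G$ such plays and at most $T/4$ plays of action 2. By Markov's inequality, $\mathbb P_0(E)\ge0.9$.

For $\theta\ge1$, the likelihood ratio of $f_{\omega\theta}$ to $f_0$ is $\Lambda_\theta=\prod_t(1+b_t\xi_{t,\theta})$, where $b_t$ depends only on $(s_t,a_t,y_t)$. We have $|b_t|\le3\beta$ for action 2, $|b_t|\le\frac15$ for action 3 with $s_t=\omega$, and $b_t=0$ otherwise.

Fix any deterministic sequence $(s_t,a_t,y_t)_{t\le T}$ in $E$. As functions of uniform $\xi_1,\dots,\xi_T$, the $\Lambda_\theta$ are independent and nonnegative, with mean one and second moment at most $e^{10G}$. The lower-tail inequality for sums of nonnegative variables gives
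$$\Pr\Big(\frac1Z\sum_\theta\Lambda_\theta<\frac12\Big)\le\exp\Big(-\frac{Z}{8e^{10G}}\Big)\le\exp(-e^G/8).$$
There are at most $(6G)^T$ such sequences. For large $G$, a union bound shows that with $\mathbb P_0$-probability at least $0.8$, the event $E$ holds and the average ratio is at least $\frac12$.

Hence $E$ has probability at least $0.4$ under a uniform $\theta\ge1$. With probability at least $0.9$, at least $T/3$ contexts have $\xi_\theta=1$. On both events, the learner avoids action 2 in at least $T/12$ of these contexts, losing at least $\beta$ each time. The average regret is at least $0.3\,\beta T/12=G^2/40$. ∎

Finally, we bound the number of queries that a black-box reduction needs.

**Theorem 5.4.** *Let $0<\epsilon\le\beta\le\frac14$, and consider a meta-algorithm that makes at most $Q\ge1$ queries. There are two-action functions $f,g$ with $\|f-g\|=\epsilon$, and a base that is strongly $d$-bounded for $g$, such that*
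$$d=O\big((\beta/\epsilon)\sqrt{\log T\,\log4Q}\big)\qquad\text{and}\qquad R(T)\ge\beta T/3.$$

Thus constant amplification needs $Q\ge\exp(\Omega(d^2/\log T))$ once $\epsilon T$ dominates the remaining term. For one base and constant $\eta$, Theorem 4.7 uses $\exp(O(d^2\log T))$ queries.

*Proof.* Take $10T$ equally likely contexts and actions $a=\pm1$. Let $\sigma$ and $\phi$ be independent uniformly random sign functions of the context. Put
$$f(x,a)=\beta\sigma(x)a,\qquad g(x,a)=f(x,a)+\epsilon\phi(x).$$
Let $b=C\sqrt{\log T}$ for a large constant $C$, and let $n=\lceil36b^2\epsilon^{-2}\log4Q\rceil$.

Call the first $\lceil b^2/\beta^2\rceil$ visits to a context *early*. Let $\mathcal B_0$ play uniformly on early visits, and afterwards play the sign of $\sum ay$ over the early visits to that context.

The base $\mathcal B$ follows $\mathcal B_0$, but performs one test when $n$ early rounds have occurred in total. With $Y_x$ the sum of the early rewards at $x$ so far, it checks whether
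$$\sum_x\phi(x)Y_x>\Big(2\log(4Q)\sum_xY_x^2\Big)^{1/2}.$$
If so, it plays $\sigma(x)$ from then on.

Under $g$, with any adaptive contexts, Azuma's inequality gives the following with probability at least $1-1/T$:

- every estimated sign is correct;
- after $k$ early visits to $x$, we have $|Y_x|\le\epsilon k+b\sqrt k\le3b\sqrt k$;
- at the test, $\sum_x\phi(x)Y_x\ge\epsilon n-b\sqrt n$.

By the choice of $n$, the test then passes if it is reached. The regret up to time $t$ is at most $\beta\min\{t,n\}\le\beta\sqrt{nt}$. Lemma A.1 gives the claimed $d$.

Now run the meta-algorithm under $f$ with the base $\mathcal B_0$. This run is independent of $\phi$. By Hoeffding's inequality, each queried history would pass the test with probability at most $1/(4Q)$. So the runs with $\mathcal B_0$ and $\mathcal B$ can be coupled to agree with probability at least $\frac34$.

With $\mathcal B_0$, the action at a new context is wrong with probability $\frac12$, which gives at least $0.45T$ expected mistakes. With $\mathcal B$ there are therefore at least $0.2T$, each costing $2\beta$. Some fixed $\sigma,\phi$ attain this average. ∎

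## 6 Applications

### Arbitrary reward classes

**Corollary 6.1.** *Let $\mathcal G$ be any class of $K$-action reward functions. Suppose its minimax expected regret, with sign rewards and adaptive contexts, is at most $d\sqrt n$ for every horizon $n\le T$. For each $\eta\in(0,1]$, one algorithm satisfies, for all $f$ and $\mathcal D$,*
$$R(T)\le(2+\eta)\inf_{g\in\mathcal G}\|f-g\|\,T+O\big(d\sqrt{KT\log T}/\eta\big).$$

*Proof.* Take algorithms with regret at most $2d\sqrt n$. Represent each by the conditional law of its action given the history and context, which preserves expected regret. Apply Lemma A.1(iii) and Theorem 4.7. ∎

No regression oracle, confidence set or covering number for $\mathcal G$ is needed.

### Misspecified linear bandits

With bounded features and parameter in dimension $D$, OFUL satisfies (2) with coefficient $O(D+\sqrt{D\log(1/\delta)})$, up to logarithms in $T$ and $D$ [APS11, Theorem 3]. Run it unmodified with $\delta=e^{-D}/8$. Lemma A.1(i) and Theorem 4.2 with $N=1$ give
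$$R(T)=\widetilde O\big(D\sqrt T+\sqrt D\,\epsilon T\big)$$
for unknown $\epsilon$, using $O(\log^2T)$ copies. This rate is known [PPA+20, FGMZ20]. Here it follows from the dependence of the well-specified bound on $\delta$, without a separate robustness analysis.

### Reinforcement learning

Let each round be an episode with return in $[-\frac12,\frac12]$. Suppose $\mathcal B_i$ is $(d_i,\delta_i)$-bounded in some environment $\mathcal M_i$, with gaps measured by policy value. Let $\epsilon_i^2$ bound both $\chi^2$-divergences between the trajectory laws of $\mathcal M_i$ and the true environment, for every policy.

Policy values then differ by at most $\epsilon_i$, so (1) holds. The likelihood ratio of one episode has second moment at most $1+\epsilon_i^2$, so Lemma 4.1 holds. The proof of Theorem 4.2 uses no other relation between the environments. It therefore applies unchanged to any such episodic algorithm, including those for partially observed models.

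## 7 Conclusion

Black-box model selection does not need an adapted base algorithm. A guarantee for a nearby model is enough, and with finitely many actions the model error enters the regret with a factor arbitrarily close to $2$.

Our lower bounds are worst-case over base algorithms, so particular classes may allow faster reductions. We have not determined the optimal dependence on $\eta$. Freezing also relies on i.i.d. contexts in the true environment, and we do not know whether constant amplification is possible for every base without them.

## References

- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- [ACK24] P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- [ALNS17] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
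- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- [BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- [Bre96] L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- [CDP20] A. Cutkosky, A. Das, M. Purohit. Upper confidence bounds for combining stochastic bandits. Preprint, 2020.
- [Cuf13] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- [FGMZ20] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- [FR20] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- [HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- [KHA21] S. K. Krishnamurthy, V. Hadad, S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.
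- [LCLW11] L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.
- [LSW20] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- [LWZ23] H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. arXiv:2309.00814.
- [LY23] Y. Li, L. Yang. On the model-misspecification in reinforcement learning. arXiv:2306.10694.
- [LZZZ22] H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. *COLT*, 2022.
- [MZ21] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- [PDG23] A. Pacchiano, C. Dann, C. Gentile. Data-driven online model selection with regret guarantees. arXiv:2306.02869.
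- [PDGB20] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
- [PPA+20] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. arXiv:2003.01704.

## A Ancillary Technical Results

**Lemma A.1.**

*(i) If (2) holds for i.i.d. contexts, the base is $(2d+\sqrt{2\log(1/\delta)},\,2\delta)$-bounded.*

*(ii) If (2) holds with $\delta=1/T$ for all adaptive contexts, the base is strongly $(d+1)$-bounded.*

*(iii) Suppose that for each $n\le T$ some algorithm has expected $n$-round regret at most $d\sqrt n$ against adaptive contexts. Running these algorithms on consecutive blocks of lengths $1,2,4,\dots$ is strongly $4d$-bounded.*

*Proof.* (i) A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Ville's inequality, with probability at least $1-\delta$, for all $t$,
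$$\sum_{s\le t}\Delta_g(\pi_s)\le2\sum_{s\le t}\Delta_g(x_s,\pi_s(x_s))+2\log(1/\delta).$$
The left side is also at most $t$, and $\min\{t,2\log(1/\delta)\}\le\sqrt{2t\log(1/\delta)}$.

(ii) Condition on $\tau\ge1$ and continue the run arbitrarily to time $T$. The failure event costs at most $1\le\sqrt\tau$. The expected regret is thus at most $(d+1)\mathbb E\sqrt\tau\le(d+1)\sqrt{\mathbb E\tau}$.

(iii) The block of length $2^k$ starts exactly when $\tau\ge2^k$. Given that it starts, its expected regret is at most $d\,2^{k/2}$, since gaps are nonnegative. Now use $\sum_{k:2^k\le\tau}2^{k/2}\le4\sqrt\tau$ and Jensen's inequality. ∎

**Lemma A.2.** *Take $n$ i.i.d. samples $(x,a,y)$ with a known design and rewards from $P_g$, where $g$ lies in a finite class $\mathcal G$. Suppose $\mathbb E(g(x,a)-g'(x,a))^2\ge s$ for every other $g'\in\mathcal G$. Then maximum likelihood fails to return $g$ with probability at most $|\mathcal G|e^{-ns/8}$.*

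*Proof.* At each $(x,a)$ we have $\sum_y\sqrt{P_gP_{g'}}\le1-(g-g')^2/8$. Apply Markov's inequality to the square root of the likelihood ratio, and take a union bound over $g'$. ∎
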